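# A short proof of a stability theorem for parametric equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bogdan and Kolumbán showed that a limit $a$ of solutions to parametric equilibrium problems solves the limit problem, provided that the data converge in a suitable one-sided sense, the limit bifunction $f$ is topologically pseudomonotone, and the extended-valued term $\Phi$ is finite at $(a,a)$. We derive their theorem, in full generality, from a single estimate.

2020 *Mathematics Subject Classification.* 90C31, 49J40, 47H05.

*Key words and phrases.* Equilibrium problems, stability of solutions, topological pseudomonotonicity, recovery sequences.

## 1. Introduction

Equilibrium problems give a common form to minimization problems, variational inequalities and Nash games. Let $(X,\sigma)$ be a Hausdorff space, and let $f,f_n\colon X\times X\to\mathbb R$ and $\Phi,\Phi_n\colon X\times X\to\mathbb R\cup\{\infty\}$, $n\in\mathbb N$. We are concerned with the limit problem

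**(EP)** Find $a\in X$ such that
$$f(a,b)+\Phi(a,b)\ge\Phi(a,a)\quad\text{for all } b\in X,$$

and with its perturbations

**(EP)$_n$** Find $a_n\in X$ such that
$$f_n(a_n,b)+\Phi_n(a_n,b)\ge\Phi_n(a_n,a_n)\quad\text{for all } b\in X.$$

Write $S(\infty)$ and $S(n)$ for the respective solution sets. The stability question is the following.

**(Q)** Must a $\sigma$-limit of points $a_n\in S(n)$ lie in $S(\infty)$?

Lignola and Morgan [8] answered (Q) under convexity assumptions. The case $\Phi_n=\Phi=0$ is studied in [1], and related closedness results appear in [3]. The theorem considered here, due to Bogdan and Kolumbán [2, Theorem 2.2], needs no linear structure and assumes that $f$ is topologically pseudomonotone.

The proof in [2] passes to the limit twice. A first recovery sequence, aimed at $a$, and a first chain of inequalities verify the premise of pseudomonotonicity. A second recovery sequence, aimed at an arbitrary point $b$, and a second chain then give (EP). Kanzow and Steck [7, Proposition 2.7] use the same two passes for quasivariational inequalities.

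Our purpose is to show that one pass is enough. We compare the perturbed problems with $f(a_n,b)$, and bring in $f(a,b)$ only at the end. This gives an estimate, (2.1) below, that holds for every $b$ without pseudomonotonicity. Its case $b=a$ is exactly the premise of pseudomonotonicity, which then turns the same estimate into (EP).

Both ingredients are classical. Testing against a recovery sequence is the usual argument for the convergence of minimizers under Mosco or $\Gamma$-convergence [9], [4]. Testing at the limit point in order to apply pseudomonotonicity goes back to Brézis [5]; see also [6]. Our contribution is the arrangement that makes the first pass a special case of the second.

Section 2 contains the theorem and its complete proof, which uses no outside result. Section 3 gives two consequences of the argument, and Section 4 compares it with the original one.

## 2. Main result

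We recall the notion of pseudomonotonicity used in [2].

**Definition 2.1.** The function $f$ is *topologically pseudomonotone with respect to the first variable* if, whenever $a_n\to a$ in $\sigma$ and $\liminf_n f(a_n,a)\ge0$, one has
$$\limsup_n f(a_n,b)\le f(a,b)\quad\text{for all } b\in X.$$

**Theorem 2.2** (Bogdan and Kolumbán [2]). *Let $\sigma\subseteq\tau$ be Hausdorff topologies on $X$, and let every $S(n)$ be nonempty. Assume that, whenever $a_n\in S(n)$ and $a_n\to a$ in $\sigma$,*

(a) $\liminf_n\Phi_n(a_n,a_n)\ge\Phi(a,a)$;

(b) *every $b\in X$ is the $\tau$-limit of a sequence $(b_n)$ with* $\limsup_n\Phi_n(a_n,b_n)\le\Phi(a,b)$;

(c) $\liminf_n\big(f(a_n,b)-f_n(a_n,b_n)\big)\ge0$ *whenever $b_n\to b$ in $\tau$.*

*Assume also that*

(d) *$f$ is topologically pseudomonotone with respect to the first variable.*

*If $a_n\in S(n)$, $a_n\to a$ in $\sigma$ and $\Phi(a,a)<\infty$, then $a\in S(\infty)$.*

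*Proof.* Fix $b\in X$ and $\varepsilon>0$, and take $(b_n)$ from (b). For all large $n$,
$$\Phi_n(a_n,a_n)\;\le\; f_n(a_n,b_n)+\Phi_n(a_n,b_n)\;\le\; f(a_n,b)+\Phi(a,b)+\varepsilon,$$
first because $a_n\in S(n)$, and then by (b) and (c). Since $\varepsilon$ is arbitrary, (a) gives
$$\Phi(a,a)\le\liminf_n\big[f(a_n,b)+\Phi(a,b)\big]\quad\text{for all } b\in X.\tag{2.1}$$
For $b=a$, as $\Phi(a,a)$ is finite, this reads $\liminf_n f(a_n,a)\ge0$. Hence, by (d), the right-hand side of (2.1) is at most $f(a,b)+\Phi(a,b)$ for every $b$. Thus $a\in S(\infty)$. $\square$

**Remark 2.3.** The proof uses the hypotheses only along the given sequence $(a_n)$. Moreover, (b) and (c) serve only to obtain the second inequality of the first display. They can therefore be replaced by one weaker condition, which involves neither $\tau$ nor the convergence of $(b_n)$:

**(B)** For every $b\in X$ there are points $b_n\in X$ such that
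$$\limsup_n\big[f_n(a_n,b_n)+\Phi_n(a_n,b_n)-f(a_n,b)\big]\le\Phi(a,b).$$

For $\Phi_n=\Phi=0$ this contains the variant given in [2, Remark 2.3].

**Remark 2.4.** The proof invokes each of (a)–(d) once, and none of them can be deleted from the theorem.

First let $X=\{0,1\}$ with $\sigma=\tau$ discrete, and let $f_n=\Phi_n=0$, so that $S(n)=X$. In each of the following cases $1\notin S(\infty)$, and only the hypothesis named fails:

- $f=0$ and $\Phi(x,y)=y$, where (a) fails;
- $f=0$ and $\Phi(x,y)=y-1$, where (b) fails;
- $f(x,y)=y-x$ and $\Phi=0$, where (c) fails.

For (d), let $X=[0,1]$ with $\sigma=\tau$ the usual topology. Take $\Phi_n=\Phi=0$ and $f_n=f$, where $f(0,y)=-y$ and $f(x,y)=0$ for $x>0$. Then (a)–(c) hold, but $S(n)=S(\infty)=(0,1]$ is not closed.

## 3. Applications

We revisit two classes of problems treated in [2]. For the first we use condition (B), and for the second the estimate (2.1) itself.

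### 3.1. Parametric quasiequilibrium problems

Let $D_n$ and $D$ be set-valued maps from $X$ to $X$ with nonempty values. Consider the problems

**(QEP)$_n$** Find $a_n\in D_n(a_n)$ such that $f_n(a_n,b)\ge0$ for all $b\in D_n(a_n)$;

**(QEP)** Find $a\in D(a)$ such that $f(a,b)\ge0$ for all $b\in D(a)$.

**Corollary 3.1.** *Let $f$ satisfy* (d), *let $a_n$ solve* (QEP)$_n$, *and let $a_n\to a$ in $\sigma$, with $a\in D(a)$. Suppose that for every $b\in D(a)$ there are $b_n\in D_n(a_n)$ with*
$$\liminf_n\big(f(a_n,b)-f_n(a_n,b_n)\big)\ge0.$$
*Then $a$ solves* (QEP).

*Proof.* Let $\Phi_n(x,\cdot)$ and $\Phi(x,\cdot)$ vanish on $D_n(x)$ and $D(x)$, respectively, and equal $\infty$ elsewhere. Then (EP)$_n$ is (QEP)$_n$, (EP) is (QEP), and $\Phi_n(a_n,a_n)=0=\Phi(a,a)$. Condition (B) holds by assumption for $b\in D(a)$, and trivially for all other $b$. Apply Remark 2.3. $\square$

This contains [2, Corollary 3.1], in which the points $b_n$ are also required to $\tau$-converge to $b$.

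### 3.2. Parametric hemivariational inequalities

The finiteness of $\Phi(a,a)$ was not used to derive (2.1). Under a boundedness condition, that estimate makes the finiteness assumption unnecessary.

**Corollary 3.2.** *In Theorem 2.2, the assumption $\Phi(a,a)<\infty$ may be replaced by*
$$\liminf_n f(a_n,b)<\infty\quad\text{for all } b\in X.\tag{3.1}$$

*Proof.* If $\Phi(a,\cdot)\equiv\infty$, then $a$ solves (EP) trivially. Otherwise choose $b$ with $\Phi(a,b)<\infty$. Then (2.1) and (3.1) give $\Phi(a,a)<\infty$, and Theorem 2.2 applies. $\square$

For example, let $X$ be a subset of a normed space, let $\sigma$ be the weak topology, and suppose that
$$|f(u,v)|\le c\,(1+\|u\|)\,\|v-u\|\quad\text{for all } u,v\in X.$$
Then (3.1) holds, because weakly convergent sequences are bounded. For the hemivariational inequalities in $H^1(\Omega)$ studied in [2, Subsection 3.2], this bound follows from the growth conditions imposed there and the Cauchy–Schwarz inequality. This explains why no finiteness assumption at the limit point is needed in [2, Corollary 3.3].

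## 4. Concluding remarks

The proof in [2] is already elementary, so the simplification lies in its length and structure. It uses two recovery sequences and two chains, of four and six inequalities, and it invokes each of (a), (b), (c) and (EP)$_n$ twice. The proof above uses one recovery sequence and one chain of two inequalities, and invokes each of these conditions once.

The calculus of mixed upper and lower limits also disappears. We add inequalities only at a fixed index $n$, where every term lies in $\mathbb R\cup\{\infty\}$. The expression $\infty-\infty$ therefore cannot arise, and the case $\Phi(a,b)=\infty$ needs no separate treatment.
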